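# A HYBRID PROXIMAL POINT ALGORITHM WITH UNBOUNDED REGULARIZATION FOR PROPERLY QUASIMONOTONE EQUILIBRIUM PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact hybrid proximal point algorithm of Mashreghi and Nasri for undermonotone, properly quasimonotone equilibrium problems in reflexive Banach spaces, under the usual hypotheses on the Bregman function. Infinitely many of its cuts are shifted, by arbitrarily small amounts. If the problem and its dual have the same nonempty solution set, the iterates converge strongly to the Bregman projection of the initial point onto that set. No weak continuity is assumed, and the regularization parameters $\gamma_j$ may be unbounded, subject to a divergence condition. For the quadratic distance in a Hilbert space the condition is $\sum\gamma_j^{-2}=\infty$. It weakens to $\sum\gamma_j^{-1}=\infty$ when the cuts are given by a Lipschitz diagonal derivative of the bifunction. Both exponents are sharp.

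*Key words and phrases:* Proximal point algorithm, Strong convergence, Proper quasimonotonicity, Equilibrium problem, Variational inequality, Banach space.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real reflexive Banach space $\mathbb B$, and $f:K\times K\to\mathbb R$ has the following properties:

P1: $f(x,x)=0$ for every $x\in K$;

P2: each function $f(x,\cdot)$ is convex and lower semicontinuous;

P3: each function $f(\cdot,y)$ is upper semicontinuous in the norm topology.

The equilibrium problem EP$(f,K)$ and its dual have the solution sets
$$S=\{x\in K: f(x,y)\ge0\ \ \forall y\in K\},\qquad S^d=\{x\in K: f(y,x)\le0\ \ \forall y\in K\}.$$

Iusem and Nasri [13] introduced inexact proximal methods for undermonotone equilibrium problems in Banach spaces. Mashreghi and Nasri [15] obtained strong convergence by projecting the initial point onto the intersection of $K$ with two half-spaces. This device is due to Haugazeau [10] and was developed in [3, 9, 17]. Unless $f$ is monotone, the results of [13, 15] require $f(\cdot,y)$ to be weakly upper semicontinuous.

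Tang and Wang [18, Theorem 4.4] state that this requirement can be dropped if the parameters $\gamma_j$ are bounded and $f$ satisfies one of the conditions A3, A4′, A4\* recalled in Section 2. Their proof has a gap: at (4.9) and (4.13) of [18], a sequence with a nonnegative limit is taken to be eventually nonnegative. Remark 4.2 below shows that a different argument is needed.

Other methods avoid generalized monotonicity or weak continuity in Hilbert spaces. Bauschke, Chen and Wang [2] dispense with demiclosedness by retaining all previous cuts. Deng, Hu and Fang [6] also retain all cuts, and treat jointly weakly continuous bifunctions with $S^d\neq\emptyset$. Dinh, Thanh, Tuyen and Chen [7] recently gave extragradient methods that converge strongly to some solution without generalized monotonicity or joint weak continuity. For unbounded parameters, the classical condition is $\sum\gamma_j^{-2}=\infty$, due to Brézis and Lions [5] for monotone operators in Hilbert spaces.

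We keep the Banach setting and the two half-spaces of [15, 18], and allow each cut to be shifted by an amount $\varepsilon_j\ge0$. Suppose that $f$ is undermonotone, that the Bregman function satisfies H1–H5 below, and that $\varepsilon_j>0$ infinitely often. Our contributions are the following.

(i) We prove strong convergence to the nearest solution when $f$ is properly quasimonotone, $S=S^d\neq\emptyset$, and $\{\gamma_j\}$ satisfies a divergence condition G1. Each of A3, A4′, A4\* implies proper quasimonotonicity and $S=S^d$, and every bounded sequence satisfies G1. If $S=\emptyset$, the iterates tend to infinity in norm.

(ii) If the Bregman function is strongly convex on bounded sets and the cuts come from a Lipschitz diagonal derivative of $f$, then G1 can be weakened by a full power of $\gamma_j$. In the Hilbert case this gives $\sum\gamma_j^{-1}=\infty$ in place of the Brézis–Lions condition, although $f$ need not be monotone. In that case both exponents are sharp.

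(iii) We apply the results to quasimonotone variational inequalities with $S=S^d$.

For unshifted cuts we prove the conclusion of [18, Theorem 4.4] under A4′ and under A4\*. Under A3 we prove it except in one degenerate situation, which we leave open (Corollary 4.8). The shift removes that exception.

As in [2], we establish the Cauchy property before identifying the limit. Since old cuts are discarded here, we derive it from the problems restricted to Bregman balls about the initial point. Such truncations are familiar from existence theory [12].

## 2. Preliminaries

Let $g:\mathbb B\to\mathbb R$ be strictly convex, lower semicontinuous and Gâteaux differentiable. Put
$$D_g(x,y)=g(x)-g(y)-\langle g'(y),x-y\rangle,\qquad \nu_g(x,t)=\inf\{D_g(y,x):\|y-x\|=t\}.$$
We impose the same hypotheses as [18].

H1: $D_g(x,\cdot)$ has bounded level sets for each $x$.

H2: $\inf_{x\in C}\nu_g(x,t)>0$ for each bounded $C$ and each $t>0$.

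H3: $g'$ is uniformly continuous on bounded sets.

H4: $g'$ maps $\mathbb B$ onto $\mathbb B^*$.

H5: $g(x)-\rho\|x-z\|\to\infty$ as $\|x\|\to\infty$, for each $z\in K$ and $\rho\ge0$.

They hold for $g=\frac12\|\cdot\|^2$ in uniformly convex and uniformly smooth spaces [13]. By the *Hilbert case* we mean this $g$ on a Hilbert space. We use the standard relations
$$D_g(x,y)=D_g(x,z)+D_g(z,y)+\langle g'(z)-g'(y),x-z\rangle,\tag{2.1}$$
$$\nu_g(x,st)\ge s\,\nu_g(x,t)\qquad(s\ge1).\tag{2.2}$$
Expanding $D_g(x+sw,y)\ge0$ by (2.1) gives, for $s>0$,
$$s\|g'(x)-g'(y)\|\le D_g(x,y)+\sup_{\|w\|=1}D_g(x+sw,x).\tag{2.3}$$

**Proposition 2.1** ([11, 13]).

(a) *If $C$ is nonempty, closed and convex, then $D_g(\cdot,x)$ has a unique minimizer $\hat x=\Pi^g_C(x)$ on $C$, and $\langle g'(\hat x)-g'(x),y-\hat x\rangle\ge0$ for all $y\in C$.*

(b) *If $D_g(y^k,x^k)\to0$ and one of the two sequences is bounded, then $\|x^k-y^k\|\to0$.*

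(c) *$g$ and $g'$ are bounded on bounded sets.*

For $R,t>0$ define, with $\inf\emptyset=\infty$,
$$\psi_R(t)=\min\Big\{1,\ \inf\{D_g(x,y):\|x\|,\|y\|\le R,\ \|g'(x)-g'(y)\|\ge t\}\Big\}.$$
This function is nondecreasing, and it is positive by Proposition 2.1(b) and H3. For a positive sequence $\{\gamma_j\}$ bounded away from zero, we consider two conditions.

G1: $\sum_j\psi_R(t/\gamma_j)=\infty$ for all $R,t>0$.

G2: $\sum_j\gamma_j\,\psi_R(t/\gamma_j)=\infty$ for all $R,t>0$.

**Remark 2.1.** G1 holds whenever $\{\gamma_j\}$ has a bounded subsequence. In the Hilbert case, G1 means $\sum\gamma_j^{-2}=\infty$ and G2 means $\sum\gamma_j^{-1}=\infty$.

If $g'$ is $\alpha$-Hölder on bounded sets, optimizing over $s\le1$ in (2.3) gives $\psi_R(t)\ge c_R\min\{1,t\}^{1+1/\alpha}$. Then $\sum\gamma_j^{-1-1/\alpha}=\infty$ implies G1, and $\sum\gamma_j^{-1/\alpha}=\infty$ implies G2. This applies to $g=\frac12\|\cdot\|^2$ on $L^{1+\alpha}$, $0<\alpha\le1$, which is also strongly convex [19].

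**Definition 2.1.** We keep the labels of [18]. Below, $m=\sum_{i=1}^n\lambda_iy^i$ is an arbitrary convex combination of points of $K$.

A2 (undermonotonicity): for some $\theta>0$, $f(x,y)+f(y,x)\le\theta\langle g'(x)-g'(y),x-y\rangle$ on $K\times K$.

A3 (pseudomonotonicity): $f(x,y)\ge0$ implies $f(y,x)\le0$.

A4 (proper quasimonotonicity): $\min_i f(y^i,m)\le0$.

A4′: A4 holds, with strict inequality when $n\ge2$, the $y^i$ are distinct and all $\lambda_i>0$.

A4\*: $\sum_i\lambda_if(y^i,m)\le0$.

We call $f$ *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$.

**Proposition 2.2** ([13]). *Assume A2, and let $\gamma>\theta$ and $x\in\mathbb B$. There is a unique $\tilde x\in K$ such that $f(\tilde x,y)\ge\gamma\langle g'(x)-g'(\tilde x),y-\tilde x\rangle$ for all $y\in K$.*

The next two propositions collect known facts; see [1, 4, 12, 13].

**Proposition 2.3.** *Let $C\subset K$ be nonempty, closed and convex.*

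(a) *If $z\in C$ and $f(\cdot,z)\le0$ on $C$, then $f(z,\cdot)\ge0$ on $C$. In particular, the closed convex set $S^d$ is contained in $S$.*

(b) *If A4 holds and $C$ is bounded, such a point $z$ exists. We call it a Minty point of $C$.*

*Proof.* (a) Let $y\in C$ and $y_t=z+t(y-z)$, $0<t<1$. Then $0\le tf(y_t,y)+(1-t)f(y_t,z)\le tf(y_t,y)$. Divide by $t$, let $t\downarrow0$ and use P3.

(b) The sets $\{x\in C:f(y,x)\le0\}$, $y\in C$, are weakly compact. By A4, the convex hull of finitely many points of $C$ is covered by the corresponding sets. By Fan's KKM lemma [8], all these sets have a common point. ∎

**Proposition 2.4.** (a) *Each of A3, A4′, A4\* implies A4 and $S=S^d$.*

(b) *If $f$ is quasimonotone and $S=S^d$, then A4 holds.*

*Proof.* We first prove (b), by the argument of Aussel and Hadjisavvas [1]. Suppose $f(y^i,m)>0$ for all $i$. By P2 there is a closed ball $U$ about $m$ such that $f(y^i,y)>0$ for all $i$ and all $y\in K\cap U$. For such $y$ we get $f(y,y^i)\le0$, and hence $f(y,m)\le0$. By Proposition 2.3(a), $f(m,\cdot)\ge0$ on $K\cap U$, and therefore on $K$ by convexity. Thus $m\in S=S^d$, a contradiction.

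In (a), the inclusion $S\subset S^d$ is proved in [13]; see [18, Proposition 2.6]. A4 is immediate from A4′ or A4\*, and it follows from A3 by (b). ∎

## 3. Algorithm

In this section and the next, P1–P3, A2, A4 and H1–H5 are in force.

**Algorithm 3.1.**

*Step 0.* Choose $x^0\in K$ and a sequence $\{\gamma_j\}\subset(\theta,\infty)$.

*Step $j$.* Given $x^j\in K$, find $\tilde x^j\in K$ and $e^j\in\mathbb B^*$ such that $v^j=\gamma_j[g'(x^j)-g'(\tilde x^j)]+e^j$ satisfies
$$f(\tilde x^j,y)\ge\langle v^j,y-\tilde x^j\rangle\quad\forall y\in K,\tag{3.1}$$
and
$$\|e^j\|\max\{1,\|x^j-\tilde x^j\|\}\le\gamma_jD_g(\tilde x^j,x^j).\tag{3.2}$$
In the Hilbert case, (3.2) may be replaced by the weaker condition
$$\|e^j\|\le\tfrac12\gamma_j\|x^j-\tilde x^j\|.\tag{3.2'}$$
Stop if $\tilde x^j=x^j$. Otherwise choose $u^j\in\mathbb B^*$ and $\varepsilon_j$ with
$$\langle v^j,y-\tilde x^j\rangle\le\langle u^j,y-\tilde x^j\rangle\le f(\tilde x^j,y)\quad\forall y\in K,\tag{3.3}$$
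$$0\le\varepsilon_j\le\tfrac12\gamma_jd_j,\qquad d_j:=\min\{D_g(\tilde x^j,x^j),D_g(x^j,\tilde x^j)\},\tag{3.4}$$
and set
$$H_j=\{x:\langle u^j,x-\tilde x^j\rangle\le\varepsilon_j\},\qquad W_j=\{x:\langle g'(x^0)-g'(x^j),x-x^j\rangle\le0\},$$
$$x^{j+1}=\Pi^g_{K\cap H_j\cap W_j}(x^0).$$

The choice $u^j=v^j$ is always allowed. By (2.2), the error criterion of [15, 18] with tolerance $\sigma\in[0,1]$ implies (3.2). The algorithm of those papers is therefore included, with $u^j=v^j$ and $\varepsilon_j=0$. Cuts that stop short of the trial point already occur in the method of Nakajo and Takahashi [16].

We write
$$h=D_g(\cdot,x^0),\qquad K_r=\{x\in K:h(x)\le r\},$$
$$\omega_j(y)=\langle g'(x^j)-g'(x^0),y-x^j\rangle,\qquad \eta_j(y)=\varepsilon_j-\langle u^j,y-\tilde x^j\rangle .$$
Thus $W_j=\{\omega_j\ge0\}$ and $H_j=\{\eta_j\ge0\}$. The sets $K_r$ are closed and convex, and they are bounded by (2.2). Direct calculation gives
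$$D_g(y,x^j)=h(y)-h(x^j)-\omega_j(y).\tag{3.5}$$
By Proposition 2.1(a),
$$W_0=\mathbb B,\qquad K\cap H_j\cap W_j\subset W_{j+1}.\tag{3.6}$$

**Proposition 3.1.** *The algorithm is well defined, and $S^d\subset H_j\cap W_j$ for all $j$.*

*Proof.* By Proposition 2.2, (3.1) and (3.2) can be met with $e^j=0$. If $z\in K$ and $f(\tilde x^i,z)\le0$ for all $i\le j$, then $z\in H_j\cap W_j$ by (3.3) and (3.6). This applies to every $z\in S^d$. It also applies to a Minty point of $\operatorname{conv}\{\tilde x^0,\dots,\tilde x^j\}$, so $K\cap H_j\cap W_j\ne\emptyset$. ∎

Put
$$\xi^j=g'(x^j)-g'(\tilde x^j),\quad a_j=-\eta_j(x^j),\quad s_j=h(x^{j+1})-h(x^j),\quad \Delta_j=\|x^{j+1}-x^j\|.$$

**Proposition 3.2.** *If the algorithm does not stop at step $j$, then*

(a) $0<\|v^j\|\le2\gamma_j\|\xi^j\|$;

(b) $a_j\ge\frac12\gamma_jd_j>0$;

(c) $D_g(x^j,\tilde x^j)\le4\|\xi^j\|\Delta_j$;

(d) $0<D_g(x^{j+1},x^j)\le s_j\le-\omega_{j+1}(x^j)$.

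*Proof.* We have $\langle\xi^j,x^j-\tilde x^j\rangle=D_g(x^j,\tilde x^j)+D_g(\tilde x^j,x^j)$, and both error criteria give $\|e^j\|\|x^j-\tilde x^j\|\le\gamma_jD_g(\tilde x^j,x^j)$. Hence $\|e^j\|\le\gamma_j\|\xi^j\|$ and
$$a_j\ge\langle v^j,x^j-\tilde x^j\rangle-\varepsilon_j\ge\tfrac12\gamma_jD_g(x^j,\tilde x^j).\tag{3.7}$$
This proves (a) and (b). Since $x^{j+1}\in K\cap H_j$, (3.3) gives
$$\langle v^j,x^{j+1}-\tilde x^j\rangle\le\varepsilon_j.\tag{3.8}$$
With (3.7) this yields $\frac12\gamma_jD_g(x^j,\tilde x^j)\le\|v^j\|\Delta_j$, and (c) follows. By (b), $x^j\notin H_j$, so $x^{j+1}\ne x^j$. Now (d) follows from (3.5) and $x^{j+1}\in W_j$. ∎

## 4. Convergence Analysis

**Theorem 4.1.** *If Algorithm 3.1 stops at step $j$, then $x^j\in S$. If moreover $S=S^d$, then $x^j=\Pi_S^g(x^0)$.*

*Proof.* The error criterion gives $e^j=0$, so $v^j=0$ and $x^j\in S$ by (3.1). By (3.5), $x^j$ minimizes $h$ on $W_j\supset S^d$. ∎

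In what follows the algorithm does not stop. The sequence $\{h(x^j)\}$ is increasing, and we put
$$\ell=\lim_jh(x^j)\in(0,\infty],\qquad \ell_S=\inf_Sh,$$
with $\ell_S=\infty$ if $S=\emptyset$. The main task is to exclude $\ell<\ell_S$.

**Lemma 4.2.** *Suppose $\ell<\infty$.*

(a) *The sequences $\{x^j\}$ and $\{\tilde x^j\}$ are bounded, $\|x^j-\tilde x^j\|\to0$, and $h(\tilde x^j)\to\ell$.*

(b) *$D_g(\tilde x^j,x^j)\le64s_j$ for large $j$. In particular, $\sum d_j<\infty$.*

(c) *If G1 holds, or if G2 holds and $\sum a_j<\infty$, then $\liminf\|v^j\|=0$.*

*Proof.* (a) We have $x^j\in K_\ell$ and $\sum s_j=\ell$. So $\Delta_j\to0$ by Propositions 3.2(d) and 2.1(b). By (2.3) with $s=1$, there is a constant $C$ such that $\|\xi^j\|\le C+D_g(x^j,\tilde x^j)$. Proposition 3.2(c) then gives $D_g(x^j,\tilde x^j)\to0$, and hence $\|x^j-\tilde x^j\|\to0$. Finally, $h$ is Lipschitz on bounded sets.

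(b) Under (3.2), relations (2.1), (3.4) and (3.8) give
$$s_j\ge D_g(x^{j+1},x^j)\ge D_g(\tilde x^j,x^j)-\langle\xi^j,x^{j+1}-\tilde x^j\rangle\ge\big(\tfrac12-\|x^{j+1}-\tilde x^j\|\big)D_g(\tilde x^j,x^j),$$
and $\|x^{j+1}-\tilde x^j\|\to0$. In the Hilbert case, Proposition 3.2(c) gives $\|x^j-\tilde x^j\|\le8\Delta_j$, which covers (3.2′).

(c) Otherwise $\|v^j\|\ge2t$ for some $t>0$ and all $j$. Then $\|\xi^j\|\ge t/\gamma_j$, so $d_j\ge\psi_R(t/\gamma_j)$ for a suitable $R$. Under G1 this contradicts (b). Under G2 it contradicts $\sum\gamma_jd_j\le2\sum a_j<\infty$. ∎

The shifts enter only through the following condition.

(R) Either $\varepsilon_j>0$ for infinitely many $j$, or some $p\in S^d$ satisfies $\langle u^j,p-\tilde x^j\rangle<0$ for infinitely many $j$.

**Lemma 4.3.** *Suppose that $\ell<\infty$ and (R) holds. There is a point $p\in K\cap\bigcap_j(H_j\cap W_j)$ with the following properties.*

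(a) *Let $q\in K\cap\bigcap_{i\ge j}H_i$ and $\rho\ge0$. If*
$$\omega_m(q)+\rho\,\omega_m(p)\ge0\tag{4.1}$$
*holds for $m=j$, then it holds for all $m\ge j$.*

(b) *If $q\in K$ lies in all but finitely many $H_i$, then there is $\rho\ge0$ such that (4.1) holds for all large $m$.*

*Proof.* In the first case of (R), let $p$ be a Minty point of $\overline{\operatorname{conv}}\{\tilde x^j:j\ge0\}$. In the second case, take the given $p$. Then $\eta_j(p)\ge0$ for all $j$, with strict inequality infinitely often. By (3.6), $p\in W_j$ for all $j$. Part (a) is (3.6) applied to $(q+\rho p)/(1+\rho)$.

If $\eta_j(p)>0$, then $(1-t)p+tx^j\in K\cap H_j\cap W_j$ for small $t>0$. Hence $(1-t)\omega_{j+1}(p)+t\omega_{j+1}(x^j)\ge0$, and Proposition 3.2(d) gives $\omega_{j+1}(p)>0$. Thus $\omega_m(p)>0$ for arbitrarily large $m$. At such an index (4.1) holds for some $\rho$, and (b) follows from (a). ∎

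The next lemma shows that a Minty point of a slightly larger ball stays in all late cuts even after a perturbation of fixed size. Undermonotonicity supplies the uniformity that P3 lacks.

**Lemma 4.4.** *Let $\ell<r'<r<\ell_S$, let $z$ be a Minty point of $K_r$, and let $M>0$. There is $\delta\in(0,1)$ with the following property. If $\tilde x^i\in K_{r'}$, $y\in K_{r'}$ and $f(y,\cdot)\ge-M$ on $K_r$, then*
$$y_\delta:=(1-\delta)z+\delta y\in H_i .$$

*Proof.* Since $h(z)<\ell_S$, there is $y_0\in K$ with $f(z,y_0)<0$. As $f(z,\cdot)\ge0$ on $K_r$, we have $h(y_0)>r$. Given $w\in K_r$, choose $t\in[0,1)$ with $(1-t)h(w)+th(y_0)=r$. Then $(1-t)w+ty_0\in K_r$, so $(1-t)f(z,w)+tf(z,y_0)\ge0$. That is,
$$f(z,w)\ge\kappa\,(r-h(w)),\qquad\kappa:=\frac{-f(z,y_0)}{h(y_0)-r}>0 .$$
Put $c=\kappa(r-r')/2$. For $s\in(0,1)$ and $w\in(1-s)z+sK_{r'}$ we obtain $f(z,w)\ge2cs$. By A2,
$$f(w,z)\le-2cs+\theta s\,\|g'(w)-g'(z)\|\operatorname{diam}K_r .$$
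Since $g'$ is continuous, we can fix $s\in(0,1)$ such that
$$f(w,z)\le-cs\qquad\forall w\in(1-s)z+sK_{r'}.\tag{4.2}$$
By A2 and Proposition 2.1(c), there is $M'$ such that $f(w,y)\le M'$ for all $w\in K_r$ and all $y$ as in the statement. Choose $\delta\in(0,s)$ with $\delta M'<(1-\delta)cs$.

Now let
$$w=(1-t)y_\delta+t\tilde x^i,\qquad t=\frac{s-\delta}{1-\delta}\in(0,1).$$
Then $w\in(1-s)z+sK_{r'}$. By (4.2) and P2,
$$f(w,y_\delta)\le-(1-\delta)cs+\delta M'<0.$$
Let $m=(w+\tilde x^i)/2$. The point $w$ is a convex combination of $y_\delta$ and $m$ with positive weights, and $f(w,w)=0$. Hence $f(w,m)>0$. Condition A4 for the two points $w,\tilde x^i$ now gives $f(\tilde x^i,m)\le0$. By (3.3),
$$\tfrac{1-t}{2}\langle u^i,y_\delta-\tilde x^i\rangle=\langle u^i,m-\tilde x^i\rangle\le0 .$$
Therefore $y_\delta\in H_i$. ∎

**Theorem 4.5.** *Suppose that $\ell<\ell_S$, that (R) holds, and that $\{v^j\}$ or $\{u^j\}$ has a bounded subsequence. Then $\{x^j\}$ converges strongly.*

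*Proof.* By H2 and (2.2), for each $\epsilon>0$ there is $\nu>0$ such that, for all $m$, $D_g(y,x^m)<\nu$ implies $\|y-x^m\|<\epsilon$. So $\{x^j\}$ is a Cauchy sequence provided that
$$\inf_{y\in\mathbb B}\ \limsup_{m\to\infty}D_g(y,x^m)=0.\tag{4.3}$$

Let $p$ be given by Lemma 4.3. The numbers $\omega_j(p)$ are nonnegative and bounded. For $r\in(\ell,\ell_S)$ fix a Minty point $z_r$ of $K_r$. Since $h(\tilde x^j)\to\ell$, it lies in all but finitely many $H_j$. By Lemma 4.3, for large $j$ the numbers
$$\rho_j(r)=\min\{\rho\ge0:\omega_j(z_r)+\rho\,\omega_j(p)\ge0\}$$
are defined and nonincreasing in $j$. Let $\rho(r)$ be their limit.

*Case 1: $\rho(r)=0$ for every $r$.* Then $\liminf_j\omega_j(z_r)\ge0$. By (3.5), $\limsup_jD_g(z_r,x^j)\le r-\ell$. Letting $r\downarrow\ell$ proves (4.3).

*Case 2: $\rho(r)>0$ for some $r$.* Fix this $r$ and write $z,\rho_j,\rho$ for the corresponding objects. By minimality, for large $j$,
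$$\omega_j(z)=-\rho_j\,\omega_j(p)\le0.\tag{4.4}$$
Let $J$ index the bounded subsequence. By (3.3), the functions $f(\tilde x^j,\cdot)$, $j\in J$, have a common lower bound on $K_r$. By P2 and weak compactness, $f(x^0,\cdot)$ is also bounded below on $K_r$. Lemma 4.4 therefore gives $\delta\in(0,1)$ and $i_0$ such that the points
$$(1-\delta)z+\delta x^0,\qquad q^j=(1-\delta)z+\delta\tilde x^j\quad(j\in J,\ j\ge i_0)$$
lie in $H_i$ for all $i\ge i_0$.

Apply Lemma 4.3(b) to the first of these points. For some $\rho'\ge0$ and all large $j$,
$$\rho'\omega_j(p)\ge-(1-\delta)\omega_j(z)-\delta\omega_j(x^0)\ge\delta h(x^1)>0,$$
where we used (4.4) and (3.5). Hence $\omega_j(p)\ge c$ for some $c>0$ and all large $j$.

For large $j\in J$ put $\bar\rho_j=(1-\delta)\rho_j+\delta|\omega_j(\tilde x^j)|/c$. By (4.4), $\omega_j(q^j)+\bar\rho_j\omega_j(p)\ge0$. By Lemma 4.3(a), $\omega_m(q^j)+\bar\rho_j\omega_m(p)\ge0$ for all $m\ge j$. Using (4.4) at $m$ and $\rho_m\ge\rho$, we obtain
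$$-\delta\,\omega_m(\tilde x^j)\le[\bar\rho_j-(1-\delta)\rho]\,\sup_i\omega_i(p)\qquad(m\ge j).$$
Since $\omega_j(\tilde x^j)\to0$, the right side tends to $0$ as $j\to\infty$ in $J$. By (3.5),
$$\sup_{m\ge j}D_g(\tilde x^j,x^m)\le h(\tilde x^j)-h(x^j)+\sup_{m\ge j}[-\omega_m(\tilde x^j)].$$
So the left side tends to $0$ along $J$, which proves (4.3). ∎

Lemma 4.2 gives $\sum d_j<\infty$. Under the following smoothness condition we gain a factor $\gamma_j$.

(L) On each bounded set, $D_g(x,y)\ge\mu\|x-y\|^2$ for some $\mu>0$. There is a map $F:K\to\mathbb B^*$, Lipschitz on bounded sets, such that
$$\lim_{t\downarrow0}t^{-1}f(x,x+t(y-x))=\langle F(x),y-x\rangle\qquad\forall x,y\in K,$$
and the algorithm uses $u^j=F(\tilde x^j)$.

By P1 and P2 we then have $\langle F(x),y-x\rangle\le f(x,y)$. Together with (3.1), this shows that $u^j=F(\tilde x^j)$ satisfies (3.3).

**Theorem 4.6.** *Suppose that $\ell<\ell_S$ and that (R) and (L) hold. Then $\sum a_j<\infty$.*

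*Proof.* The letters $c,C$ denote positive constants that do not depend on any index and may change from line to line. The sequence $\{u^j\}$ is bounded, so Theorem 4.5 gives $x^j\to\bar x\in K$. Since $h(\bar x)=\ell$, we have $\bar x\notin S$. The functions $\omega_j$ converge pointwise to an affine function $\omega_\infty$, and $\omega_\infty(x^0)<0$ by (3.5).

*Step 1: a Slater point.* Choose $y\in K$ with $f(\bar x,y)<0$, so that $\langle F(\bar x),y-\bar x\rangle<0$. For small $t\in(0,1)$, the point $(1-t)y+tx^0$ also satisfies the latter inequality, and hence lies in all but finitely many $H_j$. Lemma 4.3(b) gives $\rho\ge0$ with
$$(1-t)\omega_\infty(y)+\rho\,\omega_\infty(p)\ge-t\,\omega_\infty(x^0)>0 .$$
Put $q=((1-t)y+\rho p)/(1-t+\rho)\in K$. Since $\liminf\eta_j(y)>0$ and $\eta_j(p)\ge0$, there is $j_0$ such that
$$c\le\omega_j(q)\le C,\qquad\eta_j(q)\ge c\qquad(j\ge j_0).$$
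Enlarging $j_0$, we also obtain from Lemma 4.2(b) and Proposition 3.2(d) that
$$\Delta_j+\|\tilde x^j-x^j\|\le C\sqrt{s_j}\qquad(j\ge j_0).\tag{4.5}$$
From now on $j\ge j_0$.

*Step 2: multipliers.* Put $\hat\omega_j=\omega_j/\omega_j(q)$. By (3.6), $\hat\omega_{j+1}\ge0$ on $\{x\in K:\hat\omega_j(x)\ge0,\ \eta_j(x)\ge0\}$, and $q$ satisfies both constraints strictly. The Lagrange multiplier theorem for convex programs [14, Section 8.3] gives $\tau_j\le1$ and $\beta_j\ge0$ such that
$$\hat\omega_{j+1}\ge(1-\tau_j)\hat\omega_j+\beta_j\eta_j\quad\text{on }K.\tag{4.6}$$
Evaluating at $q$ gives $0\le\beta_j\le C\tau_j$. Evaluating at $x^j$ and using Proposition 3.2(d) gives
$$\Delta_j^2\le Cs_j\le C\tau_ja_j.\tag{4.7}$$
Since $\eta_j(x^{j+1})\ge0$,
$$a_j\le\langle F(\tilde x^j),x^j-x^{j+1}\rangle\le C\Delta_j.\tag{4.8}$$
Thus $a_j\le C\tau_j$, and we are done if $\sum\tau_j<\infty$.

Otherwise choose $j_0<j_1<\cdots$ so that the blocks $I_n=\{j:j_n\le j<j_{n+1}\}$ satisfy $1\le\sum_{j\in I_n}\tau_j\le2$. Put
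$$y^n=x^{j_n},\qquad r_n=h(y^{n+1}),\qquad b_n=h(y^{n+1})-h(y^n),$$
so that $\sum b_n<\infty$. Let $z^n$ be a Minty point of $K_{r_n}$. By Proposition 2.3 and (L),
$$\langle F(x),x-z^n\rangle\ge0,\qquad\langle F(z^n),x-z^n\rangle\ge0\qquad\forall x\in K_{r_n}.\tag{4.9}$$
Define $R_n=\max\{\|x^j-z^n\|:j_n\le j\le j_{n+1}\}$.

*Step 3: $\sum R_n^2<\infty$.* Fix $n$. For $j_0\le j\le j_{n+1}$ put
$$E_j=\max\{0,-\hat\omega_j(z^n)\},\qquad G_j=r_n-h(x^j)\ge0.$$
By (3.5),
$$\|x^j-z^n\|^2\le C(G_j+E_j).\tag{4.10}$$
Let $j<j_{n+1}$. Then $x^{j+1}\in K_{r_n}\cap H_j$, $s_j\le G_j$ and $G_{j+1}\le G_j$. By (4.9), (4.5) and (4.10),
$$\begin{aligned}\eta_j(z^n)&\ge\langle F(\tilde x^j),x^{j+1}-z^n\rangle\ge\langle F(\tilde x^j)-F(x^{j+1}),x^{j+1}-z^n\rangle\\&\ge-C\sqrt{G_j(G_j+E_{j+1})}.\end{aligned}$$
Insert this in (4.6), and use $\beta_j\le C\tau_j$ and Young's inequality. This gives
$$E_{j+1}\le(1-\tau_j)E_j+\tau_j\big(\tfrac12E_{j+1}+CG_j\big).$$
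Since $(1-\tau)/(1-\tau/2)\le e^{-\tau/2}$ on $[0,1]$, it follows that
$$E_{j+1}\le e^{-\tau_j/2}E_j+C\tau_jG_j.$$
For $j\in I_k$ with $k\le n$ we have $G_j\le b_k+\dots+b_n$. Consequently
$$E_{j_{k+1}}\le e^{-1/2}E_{j_k}+C(b_k+\dots+b_n)\qquad(k<n),$$
and $E_j\le E_{j_n}+Cb_n$ for $j_n\le j\le j_{n+1}$. Also $E_{j_0}\le C$, because $z^n\in K_\ell$. Iterating and using (4.10), we get
$$R_n^2\le Ce^{-n/2}+C\sum_{k=0}^ne^{-(n-k)/2}\sum_{i=k}^nb_i\le Ce^{-n/2}+C\sum_{i=0}^ne^{-(n-i)/2}b_i .$$
The right side is summable in $n$.

*Step 4: summation.* Put $A_n=\sum_{j\in I_n}a_j$. By (4.7) and the Cauchy–Schwarz inequality, $\sum_{j\in I_n}\Delta_j\le C\sqrt{A_n}$. By (4.5), $\|F(\tilde x^j)-F(z^n)\|\le C(R_n+\sqrt{b_n})$ for $j\in I_n$. Summing the first inequality of (4.8) over $I_n$ gives
$$A_n\le\langle F(z^n),y^n-y^{n+1}\rangle+C(R_n+\sqrt{b_n})\sqrt{A_n}.$$
Hence
$$\tfrac12A_n\le\langle F(z^n),y^n-y^{n+1}\rangle+C(R_n^2+b_n).\tag{4.11}$$
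The numbers $P_n=\langle F(z^n),y^n-z^n\rangle$ are bounded, and
$$\begin{aligned}\langle F(z^n),y^n-y^{n+1}\rangle={}&P_n-P_{n+1}+\langle F(z^n),z^n-z^{n+1}\rangle\\&+\langle F(z^{n+1})-F(z^n),y^{n+1}-z^{n+1}\rangle .\end{aligned}$$
Comparing $z^n$ and $z^{n+1}$ with $y^{n+1}$ gives $\|z^{n+1}-z^n\|\le R_n+R_{n+1}$. So the last term is at most $C(R_n^2+R_{n+1}^2)$.

By convexity of $h$, the point $z'=z^{n+1}+(b_{n+1}/r_{n+1})(x^0-z^{n+1})$ lies in $K_{r_n}$. So (4.9) and $r_{n+1}\ge h(x^1)>0$ give
$$\langle F(z^n),z^n-z^{n+1}\rangle\le\langle F(z^n),z'-z^{n+1}\rangle\le Cb_{n+1}.$$
Thus (4.11) becomes
$$\tfrac12A_n\le P_n-P_{n+1}+C(R_n^2+R_{n+1}^2+b_n+b_{n+1}).$$
Summing over $n$ and using Step 3, we conclude that $\sum A_n<\infty$. ∎

We can now prove the main result.

**Theorem 4.7.** *Let $f$ satisfy P1–P3, A2 and A4, and let $g$ satisfy H1–H5. Let $\{x^j\}$ be an infinite sequence generated by Algorithm 3.1 for which (R) holds; it suffices that $\varepsilon_j>0$ infinitely often. Assume either G1, or (L) and G2. Then:*

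(a) $\displaystyle\inf_{z\in S}D_g(z,x^0)\le\lim_{j\to\infty}D_g(x^j,x^0)\le\inf_{z\in S^d}D_g(z,x^0)$.

(b) *If $S=S^d\ne\emptyset$, then $\{x^j\}$ and $\{\tilde x^j\}$ converge strongly to $\Pi^g_S(x^0)$.*

(c) *If $S=\emptyset$, then $\|x^j\|\to\infty$.*

*Proof.* (a) By Proposition 3.1 and (3.5),
$$0\le D_g(z,x^j)\le h(z)-h(x^j)\qquad\forall z\in S^d.\tag{4.12}$$
This gives the second inequality.

Suppose that the first fails, that is, $\ell<\ell_S$. If (L) holds, then $\sum a_j<\infty$ by Theorem 4.6. So under either set of hypotheses, Lemma 4.2(c) gives an infinite set $J$ along which $v^j\to0$. By Theorem 4.5, $x^j\to\bar x\in K$, and then $\tilde x^j\to\bar x$. By P3 and (3.1),
$$f(\bar x,y)\ge\limsup_{j\in J}f(\tilde x^j,y)\ge0\qquad\forall y\in K.$$
So $\bar x\in S$ and $h(\bar x)=\ell<\ell_S$, which is impossible.

(b) Let $\hat x=\Pi^g_S(x^0)$. By (a), $\ell=h(\hat x)$, so (4.12) gives $D_g(\hat x,x^j)\to0$. Apply Proposition 2.1(b) and Lemma 4.2(a).

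(c) By (a), $h(x^j)\to\infty$, while $h$ is bounded on bounded sets. ∎

For the unshifted algorithm of [15, 18] we obtain the following.

**Corollary 4.8.** *Let $u^j=v^j$ and $\varepsilon_j=0$ for all $j$. Assume G1 and $S\neq\emptyset$. Then $x^j\to\Pi_S^g(x^0)$ in each of these cases:*

(i) *A4′ holds;*

(ii) *A4\* holds;*

(iii) *A3 holds, and some $p\in S$ satisfies $\langle v^j,p-\tilde x^j\rangle\ne0$ for infinitely many $j$.*

*Proof.* In all cases $S=S^d$. By (4.12), $\ell\le\ell_S<\infty$, and it suffices to show $\ell\ge\ell_S$. In case (iii), (R) holds and Theorem 4.7 applies.

In case (i), fix $p\in S$. If $\tilde x^j=p$ infinitely often, then $\ell=h(p)\ge\ell_S$. Otherwise, for large $j$ put $m=(p+\tilde x^j)/2$. Since $f(p,m)\ge0$, A4′ gives $f(\tilde x^j,m)<0$. By (3.1), $\langle v^j,p-\tilde x^j\rangle<0$, so (R) holds.

In case (ii), let $y\in K$ and $y_t=\tilde x^j+t(y-\tilde x^j)$. By A4\* and (3.1),
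$$tf(y,y_t)\le-(1-t)f(\tilde x^j,y_t)\le t(1-t)\langle v^j,\tilde x^j-y\rangle .$$
Dividing by $t$ and letting $t\downarrow0$ gives $f(y,\tilde x^j)\le\langle v^j,\tilde x^j-y\rangle$. By Lemma 4.2, along some subsequence $v^j\to0$ and $\tilde x^j\rightharpoonup\bar x\in K$. Weak lower semicontinuity of $f(y,\cdot)$ and of $h$ gives $\bar x\in S^d$ and $h(\bar x)\le\ell$. ∎

**Proposition 4.9.** *In the Hilbert case, the conditions on $\{\gamma_j\}$ in Theorem 4.7(b) are sharp in the following sense, even for convex minimization.*

(a) *For every sequence with $\sum\gamma_j^{-1}<\infty$, the conclusion can fail although (R) and (L) hold.*

(b) *For $\gamma_j=(j+1)^a$ with $\frac12<a\le1$, the conclusion can fail without (L), although (R) and G2 hold.*

*Proof.* Both examples satisfy $f(x,y)+f(y,x)\le0$, so A2 holds for every $\theta>0$, and so does A3.

(a) Take $K=\mathbb R$, $f(x,y)=(x-1)(y-x)$, $x^0=0$, $e^j=0$ and any admissible $\varepsilon_j>0$. Then $x^j<x^{j+1}\le\tilde x^j$ and $1-\tilde x^j=(1-x^j)/(1+\gamma_j^{-1})$. Hence $1-x^j\ge\prod_{i\ge0}(1+\gamma_i^{-1})^{-1}>0$, whereas $S=\{1\}$.

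(b) Take $K=\mathbb R^2$, $x^0=0$, $u^j=v^j$ and
$$f(x,y)=\varphi(y)-\varphi(x),\qquad\varphi(x_1,x_2)=|x_1|+\max\{T-x_2,0\},$$
with $T$ fixed at the end. Then $S=\{0\}\times[T,\infty)$, and $\partial\varphi(0,t)=[-1,1]\times\{-1\}$ for $t<T$. Put $\lambda_j=1/\gamma_j$ and $k=4/5$. We construct a run in which $\tilde x^j=(0,t_j+\lambda_j)$, where $t_j$ is the second coordinate of $x^j$.

For $j<N$ take $e^j=0$ and $\varepsilon_j=0$. Then $x^N=(0,t_N)$ with $t_N=\sum_{j<N}\lambda_j$. Choose $N$ so large that $t_N\ge4$, and that $\lambda_j\le0.3$ and $\lambda_{j+1}\ge0.95\lambda_j$ for $j\ge N$.

At step $N$ take $\varepsilon_N=0$ and $e^N=(-\zeta,0)$, where $\zeta\in(0,1)$ solves
$$(t_N+\lambda_N)\,\zeta/(1+\zeta^2)=k\lambda_{N+1}.$$
Then $\zeta\le2\lambda_N/t_N\le\lambda_N/2$, so (3.2) holds, and $v^N=(-\zeta,-1)$. The projection of $0$ onto $H_N$ is $(t_N+\lambda_N)(\zeta,1)/(1+\zeta^2)$. It lies in $W_N$ because $\zeta^2t_N\le\lambda_N$. Thus $x^{N+1}=(k\lambda_{N+1},t_{N+1})$ with $t_{N+1}\ge4$.

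Suppose that $j>N$ and $x^j=(\pm k\lambda_j,t_j)$ with $t_j\ge4$. The exact step has $v^j=(\pm k,-1)$. Define
$$t_{j+1}=t_j+\frac{k^2\lambda_j(\lambda_j+\lambda_{j+1})}{t_j},\qquad y=(\mp k\lambda_{j+1},t_{j+1}),$$
$$\varepsilon_j=\lambda_j-k^2\lambda_{j+1}-(t_{j+1}-t_j).$$
Then $0\le t_{j+1}-t_j\le\lambda_j^2$ and $0<\varepsilon_j\le0.41\lambda_j=\frac12\gamma_jd_j$. The point $y$ lies on the boundaries of both $H_j$ and $W_j$. Moreover $y=\alpha x^j-\beta v^j$, where
$$\alpha=\frac{t_{j+1}-\lambda_{j+1}}{t_j+\lambda_j}>0,\qquad\beta=\alpha\lambda_j+\lambda_{j+1}>0.$$
These are the optimality conditions for the projection, so $x^{j+1}=y$.

Since $\sum\lambda_j^2<\infty$, the sequence $\{t_j\}$ is bounded. For $T>1+\sup_jt_j$, this is an admissible run that stays away from $S$. ∎

**Remark 4.1.** By Proposition 2.4 and Remark 2.1, Theorem 4.7(b) applies to every problem, Bregman function and parameter sequence admitted in [18, Theorem 4.4], once infinitely many cuts are shifted. The remaining assertion of that theorem also holds. For bounded $\{\gamma_j\}$, Proposition 3.2(a), Lemma 4.2(a) and H3 give $v^j\to0$, so $\liminf_jf(\tilde x^j,y)\ge0$ for all $y\in K$.

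**Remark 4.2.** The proof in [18] tries to deduce from this last property that weak cluster points are solutions. That implication is false under A2 and A3.

Let $K$ be the ball of radius $2$ about the origin of $\ell^2$, let $\mathbf e_n$ be the unit vectors, and put
$$\phi(x)=\inf_{n\ge2}\big(\|x-\mathbf e_1-\mathbf e_n\|+1/n\big),\qquad f(x,y)=\phi(x)\langle x,y-x\rangle .$$
The function $\phi$ is positive and Lipschitz, so A2 and A3 hold and $S=\{0\}$. Yet $f(\mathbf e_1+\mathbf e_n,y)\to0$ for every $y\in K$, while $\mathbf e_1+\mathbf e_n\rightharpoonup\mathbf e_1\notin S$.

**Remark 4.3.** The projection step is what makes $\sum\gamma_j^{-1}=\infty$ sufficient. For the rotation of $\mathbb R^2$ through a right angle, the plain proximal iteration satisfies $\|x^{j+1}\|=(1+\gamma_j^{-2})^{-1/2}\|x^j\|$. From a nonzero starting point it converges to the solution only if $\sum\gamma_j^{-2}=\infty$.

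## 5. Application to Variational Inequalities

Given $F:K\to\mathbb B^*$, put $f(x,y)=\langle F(x),y-x\rangle$. Then $S$ is the solution set of the variational inequality
$$x^*\in K,\qquad\langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in K,$$
and $S^d$ is that of its Minty dual. We call $F$ undermonotone, quasimonotone or pseudomonotone when $f$ is. A pseudomonotone, norm-to-weak continuous $F$ is quasimonotone and satisfies $S=S^d$.

**Theorem 5.1.** *Let $g$ satisfy H1–H5. Let $F$ be norm-to-weak continuous, undermonotone and quasimonotone, with $S=S^d$. Let $\{x^j\}$ be an infinite sequence generated by Algorithm 3.1 with $u^j=F(\tilde x^j)$ and with $\varepsilon_j>0$ infinitely often. Assume one of the following:*

(i) *G1 holds;*

(ii) *G2 holds, $g$ is strongly convex on bounded sets, and $F$ is Lipschitz on bounded sets.*

*Then $x^j\to\Pi^g_S(x^0)$ if $S\ne\emptyset$, and $\|x^j\|\to\infty$ otherwise.*

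*Proof.* The bifunction $f$ satisfies P1–P3 and A2, and it satisfies A4 by Proposition 2.4(b). In case (ii), (L) holds. Apply Theorem 4.7. ∎

In a Hilbert space, criterion (3.2′) allows the proximal subproblem to be replaced by a single projection.

**Theorem 5.2.** *Let $\mathbb B$ be a Hilbert space and $g=\frac12\|\cdot\|^2$. Let $F$ be quasimonotone and Lipschitz with constant $L>0$, and suppose $S=S^d\ne\emptyset$. Let $x^0\in K$, $0<\lambda_j\le1/(2L)$ and $\sum\lambda_j=\infty$. Define*
$$\tilde x^j=P_K\big(x^j-\lambda_jF(x^j)\big),\qquad H_j=\Big\{x:\langle F(\tilde x^j),x-\tilde x^j\rangle\le\frac{\|x^j-\tilde x^j\|^2}{4\lambda_j}\Big\},$$
$$x^{j+1}=P_{K\cap H_j\cap W_j}(x^0),$$
*and stop if $\tilde x^j=x^j$. Then the sequence either stops at $P_S(x^0)$ or converges strongly to it.*

*Proof.* A2 holds with $\theta=L$. Put $\gamma_j=1/\lambda_j\ge2L$ and $e^j=F(\tilde x^j)-F(x^j)$. Then (3.1) is the variational characterization of the projection $\tilde x^j$, and (3.2′) follows from the Lipschitz condition. The scheme is thus Algorithm 3.1 with $u^j=F(\tilde x^j)$ and $\varepsilon_j=\frac12\gamma_jd_j>0$. Since G2 holds, Theorems 4.1 and 5.1 apply. ∎

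**Remark 5.1.** Compared with [18, Theorem 5.1], Theorem 5.1 needs only norm-to-weak continuity, admits unbounded parameters and covers unsolvable problems, at the price of an arbitrarily small shift of the cuts. Theorem 5.2 admits step sizes of order $1/j$ without monotonicity, strong pseudomonotonicity or weak continuity of $F$.
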